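# Learning the Itô map of a stochastic differential equation at the minimax rate using regression on stochastic integrals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many input-output pairs are needed to learn the map that sends the initial value and the driving Brownian path of a stochastic differential equation to its terminal value. For additive noise, an unknown periodic $s$-Hölder drift in dimension $d$, and label noise of level $\sigma\in[0,1]$, accuracy $\varepsilon$ is reached with $O(\varepsilon^{-(d+2)/(s+1)}(1+\sigma^2/\varepsilon^2))$ samples and polynomially many operations. This is optimal up to constants, except for a logarithm when the labels are almost exact. Moreover, for $d\ge2$, every estimator that is linear in the labels needs $\exp(\varepsilon^{-\Omega(1)})$ samples. This includes Wiener chaos, signature and kernel regression.

## 1. Introduction

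Given $d\in\mathbb N$ and an unknown drift $b:[0,1]\times\mathbb R^d\to\mathbb R^d$, we study how to learn the solution operator of

$$dX_t=b(t,X_t)\,dt+dW_t,\qquad X_0=x.\tag{SDE}$$

Here $W$ is a $d$-dimensional Brownian motion, $x$ is uniform on $[0,1)^d$ and independent of $W$, and $b$ is periodic in space. The target is the *Itô map* $I_b(x,W):=X_1$. We observe $n$ independent triples $(x^{(l)},W^{(l)},Y^{(l)})$ with

$$Y^{(l)}=I_b(x^{(l)},W^{(l)})+\sigma\xi^{(l)},\tag{1}$$

where $\xi^{(l)}$ is an independent standard Gaussian vector and $\sigma\in[0,1]$ is known. The solution is not observed at intermediate times.

Noise-to-solution maps are learned in neural models of stochastic PDEs [22], in chaos-based operator networks [9, 21], and in stochastic flow maps [20]. However, general operator learning theory gives only weak guarantees for them. Lipschitz operators of Gaussian inputs with algebraically decaying spectrum have logarithmic minimax rates [1, 2, 15], recently sharpened in [19]. Algebraic rates are known under holomorphy (see [12] and the survey [7]). For signature regression, [13] gives approximation errors that are polynomial in the truncation level, but the number of features is exponential in that level.

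Brugiapaglia, Franco and Nelsen [7, Section 4] pose two problems in this context. The first is to find operator classes of practical relevance that have algebraic minimax sample complexity. The second is to characterize minimax rates of operator learning jointly in the sample size and the noise level, as [8] does for functions.

In this paper, we solve both problems for Itô maps, up to one logarithm. For drifts of parabolic Hölder regularity $s$, we construct a polynomial-time estimator with error of order

$$\Big(\frac{\sigma^2}{n}\Big)^{\frac{s+1}{2(s+1)+d+2}}+n^{-\frac{s+1}{d+2}}.\tag{2}$$

We prove a lower bound of the same form, with $n\log n$ in place of $n$ in the second term. The rate is that of regression in parabolic dimension $d+2$ with one more derivative than the drift has. For exact labels and $s>d/2$, it is faster than $n^{-1/2}$. Furthermore, we show for $d\geq 2$ that fixed features and linear estimators achieve only logarithmic rates on the same class.

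Several of our tools have a history. The extra derivative is an instance of regularization by noise [24, 25]; see [10] for stability estimates in negative Sobolev norms. Combining such estimates with the usual entropy bound leads to an exhaustive search and to rates slower than $n^{-1/2}$. Regression for martingale integrands appears in [5], Picard iteration with regression in [6], and iterated control variates in [11, 16]. Dimension lower bounds for linear methods go back to [4]; see also [14]. Our main step is to turn the unobserved state into a function of a martingale that can be learned from terminal labels, one scale at a time.

### 1.1. Outline

Section 2 introduces martingale coordinates for (SDE). Section 3 presents the estimator and its rate, and Section 4 the lower bounds. All proofs are collected in Section 5.

### 1.2. Notation

We write $\mathbb T^d:=\mathbb R^d/\mathbb Z^d$, $|\cdot|$ for Euclidean and Frobenius norms, and $(\mathcal F_t)$ for the filtration generated by $(x,W)$. The symbols $\mathbb E$, $\mathbb P$ and $\|\cdot\|_q$ refer to a fresh sample, whereas $\mathbf E$ and $\mathbf P$ refer to the training data.

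The monomial $t^jz^\beta$ has *parabolic degree* $2j+|\beta|$. For non-integer $\ell>0$, we denote by $C^\ell_{\rm par}$ the spatially periodic functions in the parabolic Hölder space $H^{\ell,\ell/2}$ of [17]. Its norm dominates the supremum norm. Its elements have Taylor polynomials of parabolic degree less than $\ell$, with remainder $O((|t-t_0|^{1/2}+|z-z_0|)^\ell)$.

Constants $c,C>0$ may change from line to line and depend only on $d$ and on the numbers $s,R$ below.

## 2. Itô maps of stochastic differential equations

### 2.1. Setting and parabolic estimates

**Standing Assumption.** We fix $s\in(0,\infty)\setminus\mathbb N$ and $R>0$, and assume that
$$b\in\mathcal H:=\{b:\|b\|_{C^s_{\rm par}}\le R\}.$$
Moreover, we set $r:=s+1$, $D:=d+2$ and $q:=\max(2,(d+1)/s)$.

By [24], (SDE) has a unique strong solution. We write $F_b:=I_b-x-W_1$, so that $|F_b|\le R$. In addition, we define
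$$P^b_{t,t'}g(z):=\mathbb E[g(X_{t'})\mid X_t=z],\qquad u_b(t,z):=\mathbb E\Big[\int_t^1b(\tau,X_\tau)\,d\tau\,\Big|\,X_t=z\Big].$$

We use three classical results. The first two hold uniformly in $b\in\mathcal H$.

* **(P1)** [17, Theorem IV.5.1] For smooth periodic $g$, the functions $(t,z)\mapsto P^b_{t,1}g(z)$ and $u_b$ solve their backward Kolmogorov equations and are bounded in $C^{s+2}_{\rm par}$.
* **(P2)** [3], [17, Section IV.13] The transition density satisfies two-sided Gaussian bounds. Its gradient in the starting point satisfies a Gaussian upper bound with an extra factor $(t'-t)^{-1/2}$. In particular, $X_t \bmod \mathbb Z^d$ has a density with values in $[c,C]$ for all $t\in[0,1]$.
* **(P3)** [18] Let $A$ be a strictly positive self-adjoint operator on a Hilbert space $H$. Suppose that $p\in L^2(t,1;\operatorname{dom}A)$, $p'\in L^2(t,1;H)$, $\|p'+Ap\|_H\le C\|A^{1/2}p\|_H$ and $p(1)=0$. Then $p=0$.

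**Lemma 2.1.** *The set $\mathcal H$ is compact in the supremum norm, and $b\mapsto F_b$ is continuous from $\mathcal H$ to $L^2$.*

**Remark 2.2.** The data do not determine the drift. If $\beta$ is smooth with $\beta(0)=\beta(1)=0$, then $b(t,z-\beta(t))+\beta'(t)$ has the same Itô map as $b$.

### 2.2. Martingale coordinates

For $K\in\mathbb N$, let $\gamma_K(z)$ be the vector with entries $\cos(2\pi k\cdot z)$ and $\sin(2\pi k\cdot z)$, where $k\in\mathbb Z^d$ and $|k|_\infty\le K$. We define
$$\Gamma_b:=(F_b,\gamma_K(X_1)),\qquad M_t:=\mathbb E[\Gamma_b\mid\mathcal F_t],\qquad U_b(t,\cdot):=P^b_{t,1}\gamma_K.$$
The second component of $M_t$ is $U_b(t,X_t)$. For large $K$, it determines the state on the torus in the following sense.

**Definition 2.3.** A complex matrix $L$ is *admissible for $(b,t)$* if $w:=LU_b(t,\cdot):\mathbb T^d\to\mathbb C^d$ and $\Phi_t:=\frac1{2\pi}(\arg w_j)_{j\le d}$ satisfy
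$$\min_j|w_j|>\tfrac12,\qquad \|\nabla\Phi_t-\mathrm{Id}\|_{\rm op}<\tfrac12\qquad\text{on }\mathbb T^d.$$
A *chart of order $k_*$* is a matrix function $L(t)$ that is constant on each interval $[j4^{-k_*},(j+1)4^{-k_*})$. It is *admissible for $b$* if its value on each interval is admissible for $(b,t)$ at every $t$ in the closure of that interval.

**Lemma 2.4.** *There exist $K,k_*\in\mathbb N$, $\varepsilon_*>0$ and a finite set $\mathcal L$ of charts of order $k_*$ with the following property. For every $b_0\in\mathcal H$, some chart in $\mathcal L$ is admissible for all $b\in\mathcal H$ with $\|F_b-F_{b_0}\|_2\le\varepsilon_*$.*

We fix these objects. For a chart $L\in\mathcal L$ and a vector $y=(y',y'')$ split like $\Gamma_b$, we put
$$\pi_t(y):=\tfrac1{2\pi}\arg(L(t)y'')\in\mathbb T^d,$$
coordinatewise and with $\arg0:=0$. For $h=2^{-k}$, a *block* is a product $J\times Q$ of a half-open dyadic time interval of length $h^2$ and a half-open dyadic cube of side $h$.

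**Lemma 2.5.** *Let $L\in\mathcal L$ be admissible for $b$, and set $\zeta_t:=\pi_t(M_t)$. Then:*

1. *The density of $\zeta_t$ takes values in $[c,C]$, and $\operatorname{dist}(\pi_t(y),\zeta_t)\le C|y-M_t|$ for all $y$.*
2. *We have $M_t=a_0(x)+\int_0^tA_\tau\,dW_\tau$ with $A_t=a(t,\zeta_t)$, where $a(t,\cdot)$ is $C$-Lipschitz and $\|A_t-A_{t'}\|_q\le C|t-t'|^{1/2}$.*
3. *For $h\le2^{-k_*}$, the function $a$ is on each block within $Ch^r$ of a polynomial of parabolic degree less than $r$. The same holds for $a_0$ on each cube.*

## 3. Learning by regression on stochastic integrals

Lemma 2.5 would reduce the problem to linear regression if $\zeta$ were observed. We replace $\zeta$ by an estimate from the previous, coarser scale.

### 3.1. Regression layers

Let $\delta:=4^{-\lceil r\log_2n\rceil}$, $t_i:=i\delta$ and $\Delta W_i:=W_{t_{i+1}}-W_{t_i}$. A *scheme* is a sequence $Z=(Z_i)_{0\le i\le1/\delta}$ in which $Z_i$ is a function of $x,\Delta W_0,\dots,\Delta W_{i-1}$. Its error is
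$$e_Z(t):=\max_{t_i\le t}\mathbb E|Z_i-M_{t_i}|^q.$$

From a label $Y$ we form the vector $\widehat\Gamma$ with entries $Y-x-W_1$ and $e^{2\pi^2\sigma^2|k|^2}(\cos(2\pi k\cdot Y),\sin(2\pi k\cdot Y))$. It satisfies

$$\mathbb E[\widehat\Gamma\mid x,W]=\Gamma_b,\qquad \mathbb E\big[|\widehat\Gamma-\Gamma_b|^q\mid x,W\big]\le C\sigma^q.\tag{3}$$

**Definition 3.1.** Fix a chart, a scheme $Z$, a resolution $h$ and $N$ fresh samples, and put $\widehat\zeta_i:=\pi_{t_i}(Z_i)$.

For a block $B=J\times Q$ with corner $(t_J,z_Q)$, let $\varphi_B(t,z)$ be $\mathbf 1_B(t,z)$ times the vector of monomials of parabolic degree less than $r$ in $((t-t_J)/h^2,(z-z_Q)/h)$. Set
$$\psi_B(l):=\sum_{i<l}\varphi_B(t_i,\widehat\zeta_i)\otimes\Delta W_i,\qquad\mu_B:=h^D.$$
We also regard each cube $Q$ as an *initial block* $B$. For these, $\mu_B:=h^d$, and $\psi_B(l)$ is for every $l$ equal to $\mathbf 1_Q(x)$ times the vector of monomials of degree less than $r$ in $(x-z_Q)/h$.

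Write $\psi_B:=\psi_B(1/\delta)$ and $G_B:=\mathbb E[\psi_B\psi_B^\top]$. Let $V$ be the projection of $Z_{1/\delta}$ onto a fixed ball that contains all values of all $\Gamma_b$. The *regression layer* returns the scheme $Z_l^+:=\sum_B\widehat\theta_B\psi_B(l)$, where

$$\widehat\theta_B:=\Big(\frac1N\sum_{j=1}^N\big(\widehat\Gamma^{(j)}-V^{(j)}\big)\psi_B^{(j)\top}+\mathbb E[V\psi_B^\top]\Big)G_B^{-1}.\tag{4}$$

If $G_B$ is singular, we set $\widehat\theta_B:=0$.

The expectations in (4) involve only the known law of $(x,W)$, so they require no labels.

**Proposition 3.2.** *There exist $c_1,C_1>0$ such that the following holds for large $n$. Suppose that the chart $L\in\mathcal L$ is admissible for $b$, that $n^{-1/D}\le h\le2^{-k_*}$, that $Nh^D\ge1$, and that*
$$e_Z(1)\le c_1h^{q+d}.\tag{5}$$
*Then there is a random variable $\Xi\geq0$ such that, for all $t\in[0,1]$,*
$$e_{Z^+}(t)\le C_1\Big(h^{rq}+\int_0^{(t+h^2)\wedge1}e_Z(\tau)\,d\tau+\Xi\Big),\tag{6}$$
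$$\mathbf E\,\Xi\le C_1(Nh^D)^{-q/2}\big(\sigma^q+e_Z(1)+h^{rq}\big).\tag{7}$$

### 3.2. The estimator and its rate

The algorithm uses constants $C_2,k_0,\varepsilon_0,n_0$ that depend only on $(d,s,R)$ and are chosen in Section 5.3. By Lemma 2.1, we can fix a finite $\varepsilon_0$-net $(F_{b_j})_j$ of $\{F_b:b\in\mathcal H\}$ in $L^2$.

Wick polynomials span a dense subspace of $L^q$ on Wiener space (see [21, Lemma 2.10]). Using the Haar basis and polynomials in $x$, we can therefore fix polynomials $\mathfrak p_j=(\mathfrak p_j',\mathfrak p_j'')$ in $x$ and finitely many dyadic increments of $W$ with $\|\mathfrak p_j-\Gamma_{b_j}\|_q\le\varepsilon_0$.

**Algorithm 1.**

1. On $n_0$ samples, choose $j$ minimizing the empirical mean of $|Y-x-W_1-\mathfrak p_j'|^2$.
2. Take the chart that Lemma 2.4 assigns to $b_j$, and set $Z^{(k_0)}_i:=\mathbb E[\mathfrak p_j\mid\mathcal F_{t_i}]$.
3. For $k=k_0+1,k_0+2,\dots$, as long as enough samples remain, obtain $Z^{(k)}$ from $Z^{(k-1)}$ by a regression layer with
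$$h_k:=2^{-k},\qquad N_k:=\big\lceil h_k^{-D}(C_2+\sigma^2h_k^{-2r})\big\rceil.$$
4. Return $\widehat I:=x+W_1+Z'$, where $Z'$ consists of the first $d$ coordinates of the last scheme at time $1$.

**Theorem 3.3 (Learning rate).** *For all sufficiently large $n$, all $\sigma\in[0,1]$ and all $b\in\mathcal H$, Algorithm 1 satisfies, with probability at least $9/10$,*
$$\|\widehat I-I_b\|_2\le C\Big((\sigma^2/n)^{\frac r{2r+D}}+n^{-\frac rD}\Big).$$
*The same holds if the expectations in (4) are replaced by averages over $n^C$ simulated inputs. Training and evaluation then take polynomially many operations in $n$.*

An operation is an arithmetic operation, a comparison, an evaluation of an elementary function, or a uniform or Gaussian draw. The proof is given in Section 5.3.

## 4. Lower bounds

### 4.1. Arbitrary estimators

Let $\mathcal R_n(\sigma)$ be the infimum of all $\varepsilon$ for which some possibly randomized estimator based on (1) satisfies $\mathbf P[\|\widehat I-I_b\|_2>\varepsilon]\le1/4$ for all $b\in\mathcal H$.

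**Theorem 4.1 (Minimax rate).** *For all $n\ge2$ and $\sigma\in[0,1]$,*
$$c\Big((\sigma^2/n)^{\frac r{2r+D}}+(n\log n)^{-\frac rD}\Big)\le\mathcal R_n(\sigma)\le C\Big((\sigma^2/n)^{\frac r{2r+D}}+n^{-\frac rD}\Big).$$

**Remark 4.2.** The bounds match up to constants whenever $\sigma\ge n^{-r/D}$. Below this level they differ by at most a factor of order $(\log n)^{r/D}$, which we do not remove. The constants in the upper bound come partly from compactness and are not explicit.

### 4.2. Fixed features and linear estimators

An estimator is *linear* if $\widehat I=f_0+\sum_{l\le n}\sum_{j\le d}Y^{(l)}_jf_{l,j}$. The functions $f_0,f_{l,j}\in L^2$ may depend on the training inputs and on independent randomness.

**Theorem 4.3 (Logarithmic barrier).** *Let $d\ge2$ and $\varkappa:=(s+1)(s+2)/2$.*

1. *For all $N\ge2$ and all real-valued $g_1,\dots,g_N\in L^2$, there exists $b\in\mathcal H$ such that, for all measurable $y_j:[0,1)^d\to\mathbb R^d$,*
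$$\Big\|I_b-\sum_{j=1}^Ny_j(x)\,g_j(x,W)\Big\|_2\ge c(\log N)^{-\varkappa}.$$
2. *For all $n\ge2$, all $\sigma\in[0,1]$ and every linear estimator, there exists $b\in\mathcal H$ with $\mathbf P[\|\widehat I-I_b\|_2\ge c(\log n)^{-\varkappa}]\ge1/2$.*

Part 1 covers any fixed truncation of a chaos or signature expansion, however its coefficients are trained. Part 2 covers kernel ridge regression with any fixed kernel, random features and nearest neighbours. Algorithm 1 avoids the barrier because each layer builds its features from the labels used by earlier layers.

## 5. Proofs

### 5.1. Proof of the auxiliary results in Section 2

*Proof of Lemma 2.1.* Compactness follows from the Arzelà–Ascoli theorem. By Girsanov's theorem and Pinsker's inequality, solutions with drifts $b,b'$ and the same initial law have path laws at total variation distance at most $\|b-b'\|_\infty$.

Let $b_j\to b$ uniformly. The triple $(x,W,F_{b_j})$ is a function of the corresponding solution path, and these functions converge uniformly to the one for $b$. Hence $\|F_{b_j}\|_2\to\|F_b\|_2$, and $\mathbb E[F_{b_j}g(x,W)]\to\mathbb E[F_bg(x,W)]$ for every bounded Lipschitz $g$. Such $g$ are dense in $L^2$. Weak convergence and convergence of norms imply strong convergence. ∎

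*Proof of Lemma 2.4.* First, $P^b_{t,1}$ has dense range in $L^2(\mathbb T^d)$. Indeed, let $p_t$ be orthogonal to the range. Then $p_\tau:=(P^b_{t,\tau})^*p_t$ solves $\partial_\tau p=\frac12\Delta p-\operatorname{div}(bp)$, and $p_1=0$. The energy estimate gives $p\in L^2(t,1;H^1)$ and $p'\in L^2(t,1;H^{-1})$. Since $\|\operatorname{div}(bp)\|_{H^{-1}}\le C\|p\|_{L^2}$, (P3) applies with $H=H^{-1}(\mathbb T^d)$ and $A=(1-\Delta)/2$. Thus $p_t=0$.

Next, fix $(b,t)$ and let $\iota(z):=(e^{2\pi\mathrm iz_j})_{j\le d}$. We claim that $\iota$ is a $C^1$-limit of functions $P^b_{t,1}g$ with trigonometric polynomials $g$. This is clear for $t=1$. For $t<t'\le1$, Itô's formula and (P2) give
$$\|P^b_{t,t'}\iota-\iota\|_{C^1}\le C(t'-t)^{1/2}.$$
By the first step, we can approximate $\iota$ in $L^2$ by functions $P^b_{t',1}g$. Since $P^b_{t,t'}:L^2\to C^1$ is bounded by (P2), the claim follows. In particular, $(b,t)$ has an admissible matrix for some $K$.

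For fixed $g$, the map $(b,t)\mapsto P^b_{t,1}g\in C^1$ is continuous, by the total variation bound, (P1) and interpolation. Admissibility is therefore an open condition on the compact space $\mathcal H\times[0,1]$. A finite subcover and its Lebesgue number give $K$, $k_*$ and a finite set $\mathcal L$ such that the open sets
$$O_L:=\{b\in\mathcal H:L\text{ is admissible for }b\},\qquad L\in\mathcal L,$$
cover $\mathcal H$.

Finally, membership in $O_L$ depends only on $F_b$. Indeed, $F_b$ determines the martingale $U_b(t,X_t)$ and its continuous integrand $\nabla U_b(t,X_t)$. By (P2), the support of their joint law is the range of $(U_b,\nabla U_b)(t,\cdot)$. Admissibility is a condition on this range, because $\nabla\arg w_j=\operatorname{Im}(\nabla w_j/w_j)$.

It follows that $\{F_b:b\in O_L\}$ is the complement, within the compact set $\{F_b:b\in\mathcal H\}$, of the compact set $\{F_b:b\notin O_L\}$. These sets form an open cover, and we take $\varepsilon_*$ from its Lebesgue number. ∎

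*Proof of Lemma 2.5.* We have $\zeta_t=\Phi_t(X_t)$. Lift $\Phi_t$ to $\mathbb R^d$, and let $\mathsf e_j$ be the $j$-th unit vector. The integer vector $\Phi_t(z+\mathsf e_j)-\Phi_t(z)$ is within $1/2$ of $\mathsf e_j$, so it equals $\mathsf e_j$. Since $\Phi_t-\mathrm{id}$ is $\frac12$-Lipschitz, $\Phi_t$ is a diffeomorphism of $\mathbb T^d$ with $2$-Lipschitz inverse. Together with (P2), this gives the density bounds. The distance bound follows from $|w_j|>1/2$ and the finiteness of $\mathcal L$.

By Itô's formula, part 2 holds with
$$a_0:=(u_b,U_b)(0,\cdot),\qquad\alpha:=\nabla(u_b,U_b),\qquad a(t,\cdot):=\alpha(t,\Phi_t^{-1}(\cdot)),$$
so that $A_t=\alpha(t,X_t)$. The regularity claims follow because $\alpha$ is bounded in $C^r_{\rm par}$ by (P1), and $r>1$.

For part 3, note that $L$ is constant on each block. Fix a point $(t_0,z_0)$ of the block and expand $\Phi$ to parabolic order $r$ at $(t_0,\Phi_{t_0}^{-1}(z_0))$. The spatial linear part has an inverse of norm at most $2$. Formal inversion of the Taylor polynomial gives a polynomial $p$ with bounded coefficients such that $\Phi_t(p(t,z))=z+O(h^r)$ on the block. Since $\Phi_t^{-1}$ is $2$-Lipschitz, $\Phi_t^{-1}(z)=p(t,z)+O(h^r)$. Substituting $p$ into the Taylor polynomial of $\alpha$ and dropping the terms of parabolic degree above $r$ proves the claim for $a$. For $a_0$, it is Taylor's theorem. ∎

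### 5.2. Proof of Proposition 3.2

*Step 1: Gram matrices.* We claim that, for small $c_1$,

$$c\mu_B\,\mathrm{Id}\preceq G_B\preceq C\mu_B\,\mathrm{Id},\qquad\mathbb P[\widehat\zeta_i\in Q]\le Ch^d.\tag{8}$$

For initial blocks, the first claim follows by scaling. For $\epsilon\in(0,1/4)$, Lemma 2.5, Markov's inequality and (5) give
$$\mathbb P[\operatorname{dist}(\widehat\zeta_i,\zeta_{t_i})>\epsilon h]\le Cc_1\epsilon^{-q}h^d.$$
Together with the density bound for $\zeta_{t_i}$, this proves the last claim in (8) once $\epsilon$ is fixed. It also proves the upper bound on
$$G_B=\Big(\delta\sum_i\mathbb E\big[\varphi_B\varphi_B^\top(t_i,\widehat\zeta_i)\big]\Big)\otimes\mathrm{Id}.$$

For the lower bound, let $p=v\cdot\varphi_B$ with $|v|=1$, and let $Q'$ be the cube concentric with $Q$ of side $h/2$. The interval $J$ contains $h^2/\delta\ge n$ grid points. The density lower bound and the equivalence of norms on polynomials give
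$$\delta\sum_i\mathbb E\big[p(t_i,\zeta_{t_i})^2\mathbf 1_{Q'}(\zeta_{t_i})\big]\ge ch^D.$$
If $\zeta_{t_i}\in Q'$ and $\operatorname{dist}(\widehat\zeta_i,\zeta_{t_i})\le\epsilon h$, then $p(t_i,\widehat\zeta_i)^2\ge p(t_i,\zeta_{t_i})^2-C\epsilon$. Hence
$$\delta\sum_i\mathbb E\,p(t_i,\widehat\zeta_i)^2\ge(c-C\epsilon-Cc_1\epsilon^{-q})h^D.$$
Choosing first $\epsilon$ and then $c_1$ proves (8).

*Step 2: Bias.* By (3), $\theta_B:=\mathbf E\widehat\theta_B=\mathbb E[\Gamma_b\psi_B^\top]G_B^{-1}$. Let $a^h$ and $a_0^h$ be the piecewise polynomials from Lemma 2.5. Let $\theta_B^*$ be their coefficients, so that
$$\sum_B\theta_B^*\psi_B(l)=a_0^h(x)+\sum_{i<l}a^h(t_i,\widehat\zeta_i)\Delta W_i.$$
For $\tau\in[t_i,t_{i+1})$, write $\widehat\zeta(\tau):=\widehat\zeta_i$ and $\rho_\tau:=A_\tau-a^h(t_i,\widehat\zeta_i)$. Since $\sqrt\delta\le h^r$, Lemma 2.5 gives

$$\mathbb E|\rho_\tau|^q\le C\big(h^{rq}+e_Z(\tau)\big).\tag{9}$$

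We have $(\theta_B-\theta_B^*)G_B=\mathbb E[(\Gamma_b-\theta_B^*\psi_B)\psi_B^\top]$. For $B=J\times Q$, Itô's isometry and (8) therefore yield
$$|\theta_B-\theta_B^*|\le C\mu_B^{-1}\,\mathbb E\int_J|\rho_\tau|\mathbf 1_Q(\widehat\zeta(\tau))\,d\tau.$$
By Hölder's inequality and the last bound in (8),

$$\mu_B|\theta_B-\theta_B^*|^q\le C\,\mathbb E\int_J|\rho_\tau|^q\mathbf 1_Q(\widehat\zeta(\tau))\,d\tau.\tag{10}$$

For initial blocks, $\mathbb E[\Gamma_b\mid x]=a_0(x)$ gives $|\theta_B-\theta_B^*|\le Ch^r$. Now,
$$Z_l^+-M_{t_l}=(a_0^h-a_0)(x)+\sum_B(\widehat\theta_B-\theta_B^*)\psi_B(l)-\int_0^{t_l}\rho_\tau\,dW_\tau.$$
The Burkholder–Davis–Gundy inequality, Jensen's inequality and (8) bound its $q$-th moment by
$$C\Big(h^{rq}+\sum\nolimits_B'\mu_B|\widehat\theta_B-\theta_B^*|^q+\int_0^{t_l}\mathbb E|\rho_\tau|^q\,d\tau\Big),$$
where $\sum'$ runs over the initial blocks and the blocks that start before $t_l$. Summing (10) and using (9), we obtain (6) with
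$$\Xi:=\sum_B\mu_B|\widehat\theta_B-\theta_B|^q.$$

*Step 3: Sampling error.* Put $T:=|\widehat\Gamma-V|$ and $S:=\sum_B|\psi_B|^2$. Rosenthal's inequality and (8) give
$$\mathbf E|\widehat\theta_B-\theta_B|^q\le C\mu_B^{-q}\Big(N^{-q/2}\big(\mathbb E\,T^2|\psi_B|^2\big)^{q/2}+N^{1-q}\,\mathbb E\,T^q|\psi_B|^q\Big).$$
By Hölder's inequality and $\mathbb E|\psi_B|^2\le C\mu_B$,
$$\big(\mathbb E\,T^2|\psi_B|^2\big)^{q/2}\le C\mu_B^{q/2-1}\,\mathbb E\,T^q|\psi_B|^2.$$
Since $N\mu_B\ge Nh^D\ge1$ and $q\ge2$, summation over $B$ yields

$$\mathbf E\,\Xi\le C(Nh^D)^{-q/2}\,\mathbb E\big[T^q(1+S)^{q/2}\big].\tag{11}$$

The initial blocks contribute at most $C$ to $S$. For each time interval $J$, the sum $S_J:=\sum_Q|\psi_{J\times Q}|^2$ is the squared norm of a stochastic integral over $J$. Its integrand has norm at most $C$, because only one cube is active at each time. Thus $\mathbb E[S_J^p\mid\mathcal F_{t_J}]\le C_ph^{2p}$ for all $p\ge1$.

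There are $h^{-2}$ time intervals. Hence $\sum_J\mathbb E[S_J\mid\mathcal F_{t_J}]\le C$, and for $p\ge2$ Burkholder's inequality gives
$$\Big\|\sum_J\big(S_J-\mathbb E[S_J\mid\mathcal F_{t_J}]\big)\Big\|_p\le C_ph.$$
Consequently $\|S\|_q\le C$ and $\mathbb P[S>C']\le Ch^{2rq}$ for a constant $C'$.

Finally, $|\Gamma_b-V|\le\min(C,|\Gamma_b-Z_{1/\delta}|)$. Splitting according to whether $S\le C'$, and using (3) and the Cauchy–Schwarz inequality, we get
$$\mathbb E\big[T^q(1+S)^{q/2}\big]\le C\big(\sigma^q+e_Z(1)+h^{rq}\big).$$
Together with (11), this is (7). ∎

### 5.3. Proof of Theorem 3.3

*Contraction.* Set $\lambda:=3C_12^{rq+2}$ and $[Z]:=\sup_te^{-\lambda t}e_Z(t)$. If $\lambda h^2\le1$, then
$$C_1e^{-\lambda t}\int_0^{(t+h^2)\wedge1}e_Z(\tau)\,d\tau\le\frac{3C_1}{\lambda}[Z]=2^{-rq-2}[Z].$$
Choose $C_2\ge1$ with $C_1^2C_2^{-q/2}e^\lambda\le2^{-rq-2}$. The choice of $N_k$ gives $N_kh_k^D\ge C_2$ and $\sigma^q(N_kh_k^D)^{-q/2}\le h_k^{rq}$. Moreover, $N_k\le n$ implies $h_k\ge n^{-1/D}$. We require $k_0\ge k_*$ and $\lambda h_{k_0}^2\le1$.

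Whenever the chart is admissible and $Z^{(k-1)}$ satisfies (5) with $h=h_k$, Proposition 3.2 now gives

$$\mathbf E\big[[Z^{(k)}]\,\big|\,\text{earlier samples}\big]\le2^{-rq-1}[Z^{(k-1)}]+C_3h_k^{rq},\tag{12}$$

where $C_3\ge1$ does not depend on $k_0$.

*Induction.* Let $E_{k_0}$ be the event that the chosen chart is admissible for $b$ and $[Z^{(k_0)}]\le h_{k_0}^{rq}$. Define
$$E_{k+1}:=E_k\cap\{e_{Z^{(k)}}(1)\le c_1h_{k+1}^{q+d}\}.$$
The event $E_k$ is determined before the $k$-th batch is drawn, and $h_{k-1}=2h_k$. By induction, (12) gives

$$\mathbf E\big[[Z^{(k)}]\mathbf 1_{E_k}\big]\le2C_3h_k^{rq}.\tag{13}$$

Since $rq-q-d=sq-d\ge1$, Markov's inequality yields $\mathbf P[E_k\setminus E_{k+1}]\le Ch_k$, with $C$ independent of $k_0$. We fix $k_0$ so large that these probabilities sum to at most $1/100$.

*Initialization.* Some index $j$ satisfies $\|\mathfrak p_j'-F_b\|_2\le2\varepsilon_0$. The finitely many losses in step 1 have means $\|\mathfrak p_j'-F_b\|_2^2+d\sigma^2$, and their variances are bounded uniformly in $b$ and $\sigma$. For a large constant $n_0$, the selected index therefore satisfies $\|\mathfrak p_j'-F_b\|_2\le3\varepsilon_0$ with probability at least $99/100$.

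In that case $\|F_{b_j}-F_b\|_2\le4\varepsilon_0$. Since $|\Gamma_{b_j}-\Gamma_b|\le C|F_{b_j}-F_b|\le C$, Jensen's inequality gives, for $\varepsilon_0\le1$,
$$[Z^{(k_0)}]\le\mathbb E|\mathfrak p_j-\Gamma_b|^q\le C\varepsilon_0^2.$$
We choose $\varepsilon_0$ with $4\varepsilon_0\le\varepsilon_*$ and $C\varepsilon_0^2\le h_{k_0}^{rq}$, and then choose $n_0$. Thus $\mathbf P[E_{k_0}]\ge99/100$.

*Rate.* Let $h$ be the last resolution used. Since $M_1=\Gamma_b$, (13) and Markov's inequality show that $\|\widehat I-I_b\|_2\le Ch^r$ with probability at least $97/100$. The batch sizes grow geometrically and the next batch does not fit, so
$$n\le Ch^{-D}(1+\sigma^2h^{-2r}).$$
Hence $h\le C\max\big(n^{-1/D},(\sigma^2/n)^{1/(2r+D)}\big)$, which is the claimed rate.

*Computation.* There are $O(\log n)$ layers, $O(n)$ blocks and $O(n^{2r})$ grid times, and each $G_B$ has bounded size. Evaluating all schemes and features on one input therefore has polynomial cost.

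Under (8), $|G_B^{-1}|\le Cn$. The entries of $\psi_B\psi_B^\top$, of $V\psi_B^\top$ and of the empirical mean in (4) have bounded second moments. By Chebyshev's inequality and a union bound, using $n^C$ fresh simulations per layer changes every $\widehat\theta_B$ by at most $h_k^r$ in all layers that satisfy (8), except with total probability $1/100$. Since $\sum_B\mu_B=2$, such changes add only $Ch_k^{rq}$ to (6). The proof then applies with the successful simulation events included in the events $E_k$. ∎

### 5.4. Proof of Theorem 4.1

The upper bound is Theorem 3.3 for large $n$. For bounded $n$, we use the estimator $x+W_1$.

For the lower bound we use two standard facts (see [23, Chapter 2]). For $m\ge8$, there is a set $\Theta\subseteq\{0,1\}^m$ with $|\Theta|\ge2^{m/8}$ and pairwise Hamming distances at least $m/8$. If $\theta$ is uniform on $\Theta$, then by Fano's inequality every decoder errs with probability at least $1-(\mathcal I+\log2)/\log|\Theta|$, where $\mathcal I$ is the mutual information between $\theta$ and the data.

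*Step 1: A packing.* Let $h$ be a small dyadic number, and consider the $m=h^{-D}/2$ blocks in $[0,1/2)\times\mathbb T^d$. Fix a nonzero $\phi\in C_c^\infty((0,1)^{1+d})$, and let $\phi_B$ be its parabolic rescaling to $B$. For $\theta\in\Theta$ and a small constant $\kappa$, set
$$v_\theta:=\kappa h^{s+2}\sum_B\theta_B\phi_B,\qquad b_\theta:=-\frac{\partial_tv_\theta+\frac12\Delta v_\theta}{1+\partial_1v_\theta}\,\mathsf e_1.$$
The drift $b_\theta$ is $\kappa h^s$ times a function of $(t/h^2,z/h)$ with uniformly bounded derivatives of each order. Thus $\|b_\theta\|_{C^s_{\rm par}}\le R/2$ for small $\kappa$.

Let $X,X'$ be the solutions for $\theta\ne\theta'$ with the same input, and write $v,v'$ for $v_\theta,v_{\theta'}$. By Itô's formula, the process
$$H_t:=(X_t-X_t')\cdot\mathsf e_1+v(t,X_t)-v'(t,X_t')$$
satisfies
$$H_t=\int_0^t\big(\nabla v(\tau,X_\tau)-\nabla v'(\tau,X_\tau')\big)\cdot dW_\tau.$$
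The two solutions differ only in their first coordinate, so $|H_1|=|I_{b_\theta}-I_{b_{\theta'}}|$. Since $|\nabla v|\le1/2$, we also have $|X_t-X_t'|\le2|H_t|+C\kappa h^{r+1}$.

By (P2) and the Hamming separation,
$$\Upsilon:=\Big(\mathbb E\int_0^1|\nabla(v-v')(t,X_t')|^2dt\Big)^{1/2}\in[c\kappa h^r,C\kappa h^r].$$
The function $\nabla v$ is $C\kappa$-Lipschitz in space, and $\|H_t\|_2\le\|H_1\|_2$. Itô's isometry therefore gives
$$\big|\,\|H_1\|_2-\Upsilon\,\big|\le C\kappa\big(\|H_1\|_2+\kappa h^r\big).$$
Fixing $\kappa$ small, we conclude that

$$ch^r\le\|I_{b_\theta}-I_{b_{\theta'}}\|_2\le Ch^r,\qquad\log|\Theta|\ge ch^{-D}.\tag{14}$$

*Step 2: Noisy labels.* For $\sigma>0$, the pairwise Kullback–Leibler divergences of the data are at most $Cnh^{2r}/\sigma^2$, and hence so is $\mathcal I$. Take $h$ of the order of a small constant times $(\sigma^2/n)^{1/(2r+D)}$. Then every decoder errs with probability at least $3/4$. An estimate whose error is below half the separation in (14) identifies $\theta$. Hence $\mathcal R_n(\sigma)\ge ch^r$.

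*Step 3: Exact labels.* An estimator can add noise and discard samples, so it suffices to treat $\sigma=0$ and large $n$. We use a random perturbation of the drift that acts like label noise.

Partition $\mathbb T^d$ into cubes $Q$ of side $n^{-3}$. Let $\chi_Q:\mathbb T^d\to[0,1]$ be smooth and supported in $Q$, equal to $1$ at the points of $Q$ at distance at least $n^{-5}$ from $\partial Q$, and with $j$-th derivatives of order $n^{5j}$. Fix $0\le\omega\in C_c^\infty((0,1))$ with integral $1$. For independent $\vartheta_Q$ uniform on $[-1,1]$, define
$$b_{\theta,\vartheta}(t,z):=b_\theta(t,z)+\eta\,n^{12}\omega\big(n^{12}(1-t)\big)\sum_Q\vartheta_Q\chi_Q(z)\,\mathsf e_1.$$
Here $\eta:=n^{-C_4}$, with $C_4\ge r+6$ so large that $b_{\theta,\vartheta}\in\mathcal H$. Since $b_\theta$ vanishes after time $1/2$, we have $|I_{b_{\theta,\vartheta}}-I_{b_\theta}|\le\eta$.

Consider the event that the following hold for the $n$ training solutions:

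* at time $1-n^{-12}$, they lie in distinct cubes;
* at that time, they are at distance at least $2n^{-5}$ from the cube boundaries;
* afterwards, each Brownian path moves by at most $n^{-5}/2$.

This event depends only on $\theta$ and the inputs. By (P2) and Doob's inequality, it fails with probability at most $C/n$. On it, the $l$-th label equals $I_{b_\theta}(x^{(l)},W^{(l)})+\eta\vartheta_{Q_l}\mathsf e_1$, with distinct cubes $Q_l$ that do not depend on $\vartheta$.

The joint law of $\theta$ and the data is thus within total variation $C/n$ of the experiment in which independent uniform noise on $[-\eta,\eta]$ is added to the first coordinate of $I_{b_\theta}$. In that experiment, given the inputs, only this coordinate depends on $\theta$, and it lies in a known interval of length $2(R+\eta)$. Comparing differential entropies gives
$$\mathcal I\le n\log\frac{R+\eta}{\eta}\le Cn\log n.$$
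Take $h$ of the order of a small constant times $(n\log n)^{-1/D}$. Every decoder then errs with probability at least $3/4-C/n$. Since $\eta=o(h^r)$, (14) yields $\mathcal R_n(0)\ge ch^r$. ∎

### 5.5. Proof of Theorem 4.3

Let $\omega$ be as above, let $\nu\in\mathbb N$, and put $\ell:=\lceil\nu^{s+2}\rceil$. For independent $\theta_1,\dots,\theta_{\nu^2}$ uniform on $[-1,1]$, define a drift with the two nonzero coordinates
$$b^1(t,z):=\kappa\nu^{-s}\sum_{j=1}^{\nu^2}\theta_j\,\omega(2\nu^2t-j+1)\sin(2\pi\nu z_2),$$
$$b^2(t,z):=\kappa\ell^{-s}\omega(2t-1)\cos(2\pi\ell z_1).$$
For a small constant $\kappa$, this drift lies in $\mathcal H$. The first coordinate acts before time $1/2$ and the second after it. Hence the second coordinate of $F_b$ is
$$f_\theta=\kappa\ell^{-s}\operatorname{Re}\Big(\Lambda\,e^{\mathrm i\beta\sum_j\theta_jS_j}\Big),$$
where $\beta:=2\pi\kappa\ell\nu^{-s-2}\in[2\pi\kappa,4\pi\kappa]$ and
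$$\Lambda:=\int_0^1\omega(2t-1)e^{2\pi\mathrm i\ell(x_1+W_t^1)}dt,$$
$$S_j:=\nu^2\int_0^1\omega(2\nu^2t-j+1)\sin\big(2\pi\nu(x_2+W_t^2)\big)dt.$$

The variable $|\Lambda|$ depends only on $W^1$, and
$$\mathbb E|\Lambda|^2=\iint\omega(2t-1)\,\omega(2t'-1)\,e^{-2\pi^2\ell^2|t-t'|}\,dt\,dt'\ge c\ell^{-2}.$$
Averaging over $x_1$ shows that, for every $\theta$,
$$\|f_\theta\|_2^2=\varsigma^2:=\tfrac12\kappa^2\ell^{-2s}\,\mathbb E|\Lambda|^2\ge c\ell^{-2(s+1)}.$$

Fix $x$, and mark by a prime the quantities built from an independent copy $W'$. With $\operatorname{sinc}y:=\sin(y)/y$, the kernel $\mathcal K_x(W,W'):=\mathbb E_\theta[f_\theta(x,W)f_\theta(x,W')]$ satisfies
$$|\mathcal K_x|\le\tfrac12\kappa^2\ell^{-2s}|\Lambda||\Lambda'|\sum_\pm\prod_{j=1}^{\nu^2}\big|\operatorname{sinc}\big(\beta(S_j\pm S_j')\big)\big|.$$

Condition on both paths up to time $t=(j-1)/(2\nu^2)$. By Brownian scaling, the conditional law of $S_j$ depends only on the phase $\nu(x_2+W_t^2)\bmod1$, and it does so continuously. This law is not a point mass, because Wiener measure has full support. Since $S_j$ and $S_j'$ are conditionally independent, the conditional mean of $\operatorname{sinc}^2(\beta(S_j\pm S_j'))$ is less than $1$. By compactness in the two phases and in $\beta$, it is at most $1-c$. Successive conditioning and the independence of $W^1$ and $W^2$ give

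$$\|\mathcal K_x\|_{L^2}\le2\varsigma^2e^{-c\nu^2}.\tag{15}$$

Let $\Pi_x$ be the orthogonal projection in $L^2$ of Wiener measure onto the span of $g_1(x,\cdot),\dots,g_N(x,\cdot)$ and $x_2+W_1^2$. By the Cauchy–Schwarz inequality for Hilbert–Schmidt operators and (15),
$$\mathbb E_\theta\|\Pi_xf_\theta(x,\cdot)\|^2=\operatorname{tr}(\Pi_x\mathcal K_x)\le2\sqrt{N+1}\,\varsigma^2e^{-c\nu^2}.$$
Choose $\nu$ with $\nu^2\le C\log N$ such that the right-hand side is at most $\varsigma^2/4$. We integrate in $x$ and apply Markov's inequality. With probability at least $1/2$ over $\theta$, every approximation in part 1 then has error at least
$$\varsigma/\sqrt2\ge c\,\nu^{-(s+1)(s+2)}\ge c(\log N)^{-\varkappa}.$$
This proves part 1.

For part 2, condition on the training inputs and on the randomness of the estimator, which are independent of $\theta$. The second coordinate of $\widehat I$ then lies in the span of $nd+1$ fixed functions. We apply the preceding bound with $N=nd+1$ and conclude by Fubini's theorem. ∎
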